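# Minimax rates for linear treatment regimes beyond the monotonic index model

Claude

*Autonomous unpublished manuscript*

**Summary.** Under a monotonic index model, concordance-assisted learning estimates the index of the optimal treatment regime at the $n^{1/2}$-rate. For covariates with full support, that model essentially says that a linear regime is optimal at every treatment cost. For bounded covariates this requirement is weaker, because the index can rotate as the cost changes. We determine what can be estimated under the weaker requirement. Consider a randomized trial with bounded responses and $p$ covariates, $2\le p\le n$, that are uniformly distributed on a known convex body. Under margin and Lipschitz conditions, the minimax error for both the index and the treatment decision is of order
$$(p/n)^{1/2}+p^{1/6}n^{-1/3},$$
and the minimax regret is of the order of its square. The constants depend on neither the dimension nor the body. The lower bound uses the reverse Santaló inequality. The upper bound uses a recent entropy estimate of Brazitikos and an estimator that is not computationally efficient. On ellipsoids, the concordance estimator of the index attains the minimax rate when $p\ge n^{1/2}$ and misses it when $p=o(n^{1/2})$. On boxes it can be inconsistent whenever $p=o(n)$.

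*Keywords*: Concordance; Convex body; Metric entropy; Minimax lower bound; Optimal treatment regime; Prescriptive index

## 1. Introduction

A linear treatment regime treats a patient when a weighted sum of the covariates exceeds a threshold. How well the best such regime can be learned depends on what is assumed about the contrast $D(x)$, the expected benefit of treatment at covariate value $x$.

Two approaches have been studied in detail. The first maximizes an estimate of the value function (Zhang *et al.*, 2012; Kitagawa and Tetenov, 2018). It targets the optimal regime whenever $\{D>0\}$ is a half-space, but it converges at a cube-root rate. In the closely related binary choice model with $p$ covariates and a linear margin condition, the minimax error is of order $(p/n)^{1/3}$ (Mukherjee *et al.*, 2021). The second is the concordance-assisted learning (CAL) of Fan *et al.* (2017), which builds on maximum rank correlation (Han, 1987; Sherman, 1993). It estimates a prescriptive index from pairs of patients and then selects a threshold. Under the monotonic index model $D(x)=Q(\beta_0'x)$, the estimated index is $n^{1/2}$-consistent for $\beta_0$. Rank estimators of this kind have error of order $(p/n)^{1/2}$ in increasing dimension (Fan *et al.*, 2020).

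We ask how far this gain extends. If treatment costs $\lambda$, the optimal regime treats the set $\{D>\lambda\}$. The monotonic index model makes all these sets half-spaces. The converse holds on $\mathbb R^p$, with a non-decreasing link, because nested half-spaces are parallel. It fails on a bounded support, where the boundaries need only avoid crossing inside the support. The ratio of two positive covariates is an example.

Related structures have appeared before. Shah *et al.* (2025) gave a cost-sensitive classification example whose linear boundary rotates with the cost. Kereta *et al.* (2021) and Wu and Maggioni (2024) studied regression functions that are constant on the normal hyperplanes of a smooth curve. Their upper bounds contain an approximation term in the presence of noise and do not identify the optimal dependence on dimension. Bonvini *et al.* (2023) obtained minimax rates for level sets of a Hölder smooth contrast. To our knowledge, nothing better than $(p/n)^{1/3}$ was known for the model that we consider.

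We show that, for uniform covariates on any convex body and under the regularity conditions of Section 2.2, the exact rate is $(p/n)^{1/2}+p^{1/6}n^{-1/3}$. For fixed $p$, no method retains the $n^{1/2}$-rate for the index of the optimal regime. For $p\ge n^{1/2}$, however, allowing the index to rotate costs only a constant factor. The minimax rate is the same for every body, whereas the performance of CAL depends strongly on the body.

Section 2 gives the model, the lower bound, an estimator that attains it and the results for CAL. Section 3 discusses limitations. Appendix A contains the proofs.

## 2. Model and main results

### 2.1. Notation and the concordance estimator

We observe independent copies $(Y_i,X_i,A_i)$, $i=1,\ldots,n$, of $(Y,X,A)$. The response satisfies $|Y|\le1$, and the treatment $A\in\{0,1\}$ is assigned by a fair coin. The covariate vector $X$ is uniform on a known convex body $K\subset\mathbb R^p$, where $2\le p\le n$. After an affine change of co-ordinates, $X$ is isotropic: $E(X)=0$ and $\mathrm{cov}(X)=I_p$.

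Put $W=2Y(2A-1)$, so that $|W|\le2$ and
$$E(W\mid X)=E(Y\mid X,A=1)-E(Y\mid X,A=0)=D(X).$$
The optimal regime is $d^{\rm opt}=I(D>0)$. The decision error and the regret of a regime $d$ are
$$\mathrm{err}(d)=P\{d(X)\ne d^{\rm opt}(X)\},\qquad \mathrm{reg}(d)=E[\,|D(X)|\,I\{d(X)\ne d^{\rm opt}(X)\}].$$
The regret is the loss in the value function.

The CAL estimator $\hat\beta^{\rm CAL}$, with the working baseline set to zero, maximizes
$$\hat{\mathcal C}_n(\beta)=\frac1{n(n-1)}\sum_{i\ne j}(W_i-W_j)I(\beta'X_i>\beta'X_j)\tag{1}$$
over unit vectors. We write $\mathcal C(\beta;D)$ for the expectation of expression (1).

We identify an affine function $\ell(x)=b+\beta'x$ with $(b,\beta')'\in\mathbb R^{p+1}$. Its Euclidean norm satisfies $\|\ell\|^2=E\{\ell(X)^2\}$, and we call $\beta$ its slope.

### 2.2. Linear regimes at varying costs

Fix a constant $M$. Let $\mathcal D$ be the class of contrasts $D:K\to[-2,2]$ that satisfy the following conditions for every $|\lambda|\le1/M$.

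*Condition 1.* There is an affine function $\ell_\lambda$ with $\|\ell_\lambda\|=1$ such that $\{x\in K:D(x)>\lambda\}=\{x\in K:\ell_\lambda(x)>0\}$.

*Condition 2.* $1/M\le P\{D(X)>\lambda\}\le1-1/M$.

*Condition 3.* $P\{|D(X)-\lambda|\le s\}\le Ms$ for all $s>0$.

*Condition 4.* $|D(x)-\lambda|\le M|\ell_\lambda(x)|$ for all $x\in K$.

Condition 1 is the structural assumption. Condition 2 says that each treatment is best for a non-negligible group. Condition 3 is the usual margin condition, and condition 4 is a Lipschitz condition at the decision boundary. No differentiability is assumed.

Let $\mathcal D^+\subset\mathcal D$ be the subclass in which condition 1 holds for every real $\lambda$. We prove the lower bound for $\mathcal D^+$ and the upper bound for $\mathcal D$. The index $\beta_0$ of the optimal regime is the slope of $\ell_0$, normalized to unit length.

For any event $F$, condition 3 gives $E\{|D-\lambda|I(F)\}\ge s\{P(F)-Ms\}$. Optimizing over $s$ yields
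$$E\{|D(X)-\lambda|\,I(F)\}\ge P(F)^2/(4M).\tag{2}$$
In particular, $\mathrm{reg}(d)\ge\mathrm{err}(d)^2/(4M)$. Throughout, write
$$\varepsilon=\max\{(p/n)^{1/2},\ p^{1/6}n^{-1/3}\}.$$

### 2.3. The lower bound

*Theorem 1.* There are absolute constants $M_0$ and $c>0$ with the following property. Let $M\ge M_0$ and let $K$ be any convex body as in Section 2.1. For every estimated regime $\hat d$, linear or not, and every estimator $\hat\beta$:

(a) $\sup P\{\mathrm{err}(\hat d)\ge c\varepsilon\}\ge1/4$;

(b) $\sup P\{\mathrm{reg}(\hat d)\ge c\varepsilon^2\}\ge1/4$;

(c) $\sup P(\|\hat\beta-\beta_0\|\ge c\varepsilon)\ge1/4$.

The suprema are over distributions whose contrast belongs to $\mathcal D^+$.

The hard contrasts have decision boundaries
$$x_1+(h-|\lambda|)_+\,v'x=\lambda.\tag{3}$$
They agree with a linear model outside the slab $|x_1|<h$, and their index at cost zero is tilted by $hv$. The boundaries do not cross if $|v'x|\le1/2$ on $K$. The available tilts are therefore governed by the polar body $K^\circ=\{v:v'x\le1\text{ for all }x\in K\}$.

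For a ball there are exponentially many separated tilts of length about $p^{-1/2}$. They cannot be distinguished when $nh^3/p$ is a small multiple of $p$, and then $hp^{-1/2}$ is of order $p^{1/6}n^{-1/3}$. The reverse Santaló inequality shows that no body is easier than the ball, up to a constant.

### 2.4. An estimator that attains the bound

Let $\mathcal N(B,\rho)$ be the number of Euclidean balls of radius $\rho$ that are needed to cover $B$. We use the estimate
$$\log\mathcal N(K^\circ,\rho)\le C\rho^{-2}\log(\mathrm e+p\rho^2),\qquad \rho\ge p^{-1/2},\tag{4}$$
where $C$ is absolute. It is elementary for ellipsoids and is due to Schütt (1984) for boxes.

For general $K$ it follows from theorem 6.1 of the preprint of Brazitikos (2026), which builds on Bizeul and Klartag (2025) and Paouris and Pathak (2026). That theorem takes an isotropic log-concave vector $X$, a convex body $B$ and $a=E(\sup_{v\in B}v'X)$. It states that
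$$\log\mathcal N(B,\rho)\le C(a/\rho)^2\log(\mathrm e+p\rho^2/a^2),\qquad \rho\ge ap^{-1/2}.$$
For $B=K^\circ$ and $X$ uniform on $K$, we have $a=p/(p+1)$, which gives inequality (4).

*Theorem 2.* For $M\ge M_0$ and $\alpha\in(0,1)$, there is a constant $C=C(M,\alpha)$ with the following property. For every $K$ as in Section 2.1 there is a linear regime $\hat d$, with unit index $\hat\beta$, that is constructed from the data, $K$, $M$ and $\alpha$. Whenever $D\in\mathcal D$, with probability at least $1-\alpha$,
$$\mathrm{err}(\hat d)\le C\varepsilon,\qquad \mathrm{reg}(\hat d)\le C\varepsilon^2,\qquad\|\hat\beta-\beta_0\|\le C\varepsilon.$$

The basic operation maximizes the estimated value, integrated over a window of costs. On a subsample of size $N$, we maximize
$$\hat V_h(\tilde D)=\int_{-h}^h\frac1N\sum_{i=1}^N(W_i-\lambda)I\{\tilde D(X_i)>\lambda\}\,\mathrm d\lambda\tag{5}$$
over a finite set of candidates $\tilde D\in\mathcal D$. This controls the error on average over the window. It does not suffice at cost zero: on a box, for example, the index can turn through an angle of order $h$ within the window.

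We pass from wide windows to narrow ones through the moments
$$m_h(D)=E[(1,X')'\,G\{D(X)/h\}],\tag{6}$$
where $G$ is a fixed smooth non-decreasing function that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. Because the boundaries do not cross, the increments $m_{h/2}-m_h$ lie close to sets whose entropy falls quickly with $h$. They can be estimated with summable errors.

The estimator has four steps, each using a quarter of the sample.

1. Fit preliminary contrasts by criterion (5) on dyadic windows.
2. Estimate $m_h$ on the widest window, estimate its increments and add them up.
3. Maximize criterion (5) on a narrower window, among candidates that are compatible with the estimated moment.
4. Maximize it once more, with $h=\varepsilon$, among candidates near the previous fit.

Appendix A.3 specifies the windows and the candidate sets.

### 2.5. Performance of concordance-assisted learning

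*Theorem 3.* Let $M\ge M_0$. There are positive constants $c$ and $C$, depending only on $M$, such that the following results hold.

(a) If $K$ is an ellipsoid and $D\in\mathcal D^+$, then for all $t>0$
$$P[\|\hat\beta^{\rm CAL}-\beta_0\|\ge t\{(p/n)^{1/2}+p^{-1/2}\}]\le C/t.$$

(b) Put $b_K=p^{-1/2}$ if $K$ is an ellipsoid and $b_K=1$ if $K$ is a box. In either case there is a contrast $D\in\mathcal D^+$ for which
$$P(\|\hat\beta^{\rm CAL}-\beta_0\|\ge c\,b_K)\ge1-C(p/n)^{1/2}/b_K.$$

On an ellipsoid with $p\ge n^{1/2}$, the CAL index is therefore minimax rate optimal over $\mathcal D^+$, although the monotonic index model may be false. It is not rate optimal if $p=o(n^{1/2})$, because then $p^{-1/2}/\varepsilon\to\infty$. On a box, its error can stay bounded away from zero for any $p=o(n)$.

These results do not contradict theorem 1 of Fan *et al.* (2017). That theorem concerns the maximizer of the population concordance, which need not equal $\beta_0$ once the index rotates.

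## 3. Discussion

Linearity at nearby costs carries real information. If conditions 1–4 are imposed only at $\lambda=0$, the lower bound rises to $(p/n)^{1/3}$ on every $K$; see remark 1 in Appendix A.2. For $p\le n^{1/2}$, the other costs thus reduce the error by at least a factor of order $p^{1/6}$.

Theorem 2 cannot avoid a deep geometric input. Together with the proof of theorem 1, it implies that $\mathrm{vol}(K)^{1/p}$ is bounded below for all isotropic bodies; see remark 2. That statement is Bourgain's slicing conjecture, which was proved by Klartag and Lehec (2024). Theorems 1 and 3 do not use inequality (4).

Our upper bound has limitations. It uses the covariate distribution, and it requires the boundaries not to cross anywhere in $K$, including regions that a sample will rarely visit. It also searches over very large candidate sets. We do not know whether the rate can be attained in polynomial time, or when $K$ is unknown.

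## Appendix A

The positive constants $c$ and $C$ may change between appearances. They depend only on $M$ unless stated otherwise, and never on $n$, $p$ or $K$.

### A.1. Preliminary estimates

An isotropic body contains the unit ball (Kannan *et al.*, 1995). The projection $Z$ of $X$ on any plane is isotropic and log-concave. Its density therefore satisfies $f(z)\le C\exp(-c\|z\|)$ everywhere and $f(z)\ge c$ for $\|z\|\le1/9$, with absolute constants (Lovász and Vempala, 2007; Kim and Samworth, 2016). For a strip $\Sigma$ of width $s$, it follows that
$$P(Z\in\Sigma,\ \|Z\|\ge t)\le Cs\exp(-ct).\tag{7}$$
Let $\ell$ be affine with slope of length at least $c$, and let $y$ be affine with $\|y\|\le1$. Applying inequality (7) in a plane that contains both slopes gives
$$P\{|\ell(X)|\le s,\ |y(X)|\ge k-1\}\le Cs\exp(-ck),\qquad k=1,2,\ldots.\tag{8}$$
In particular, $\ell(X)$ has a bounded density.

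Call $\ell$ *central* if $\|\ell\|=1$ and $1/M\le P(\ell>0)\le1-1/M$. By Chebyshev's inequality its slope then has length at least $c$. Write $\ell\nsim\tilde\ell$ for the event that exactly one of $\ell(X)$ and $\tilde\ell(X)$ is positive. On this event $|\ell|\le|\ell-\tilde\ell|$. Define
$$m(\ell)=E[(1,X')'I\{\ell(X)>0\}],$$
the vector of Chow (1961) parameters. We repeatedly use the inequality $\|u-v/\|v\|\,\|\le2\|u-v\|$ for a unit vector $u$.

The disagreement bounds in the next lemma are of a familiar type; compare Balcan and Long (2013).

*Lemma 1.* Let $\ell$ be central, let $\tilde\ell$ and $z$ be affine with $\|z\|\le1$, and put $\tau=\|\ell-\tilde\ell\|$.

(a) For $i\in\{0,1\}$ and integers $j\ge0$, $E\{|z|^j|\ell|^iI(\ell\nsim\tilde\ell)\}\le C^{j+1}j!\,\tau^{i+1}$.

(b) In any plane that contains the slope of $\ell$, we have $f\ge c$ on a disc of radius $c$ centred on the line $\{\ell=0\}$. If $\|\tilde\ell\|=1$, then $P(\ell\nsim\tilde\ell)\ge c\tau$ and $\|m(\ell)-m(\tilde\ell)\|\ge c\tau$.

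(c) There is $\eta_0=\eta_0(M)>0$ such that, for affine $u$ and $v$ of norm at most $\eta_0$,
$$\|m(\ell+u)-m(\ell+v)\|\le C\|u-v\|,$$
$$\|m(\ell+u+v)-m(\ell+u)-m(\ell+v)+m(\ell)\|\le C\|u\|\|v\|.$$

*Proof.* (a) Put $U=\max(|\ell-\tilde\ell|/\tau,|z|)$. If $\ell\nsim\tilde\ell$ and $k-1\le U<k$, then $|\ell|\le\tau k$. By inequality (8), the expectation is at most $C\sum_kk^j(\tau k)^{i+1}\exp(-ck)$, which gives the bound.

(b) For a sufficiently small constant $\eta$, the convex set $\{f\ge\eta\}$ has probability at least $1-1/(4M)$. It contains the disc of radius $1/9$ about the origin and lies within distance $C$ of the origin. Since $\ell(X)$ has a bounded density, the set contains a point where $\ell\ge c$ and a point where $\ell\le-c$. The segment from the origin to one of these points meets $\{\ell=0\}$ after at most a fraction $1-c$ of its length. Convexity gives the required disc.

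Take a plane that contains both slopes. In orthonormal co-ordinates $(t,s)$ centred at the disc, write $\ell=at$ with $a>0$, and $\tilde\ell=\tilde at+bs+b_0$.

If $\tilde a\le0$, the two rules disagree at one or both of the points $(\pm t,s)$ for every $t>0$. Hence $P(\ell\nsim\tilde\ell)\ge c$. If $0<\tilde a\le1$, the same is true whenever $0<t<|bs+b_0|$. Integration over the disc gives $P(\ell\nsim\tilde\ell)\ge c\min(1,|b|+|b_0|)$, and
$$\tau\le2\|\tilde\ell-(\tilde a/a)\ell\|\le C(|b|+|b_0|).$$
As $\tau\le2$, both cases give $P(\ell\nsim\tilde\ell)\ge c\tau$. Finally, the argument for inequality (2) gives
$$\langle m(\ell)-m(\tilde\ell),\ell-\tilde\ell\rangle\ge E\{|\ell|I(\ell\nsim\tilde\ell)\}\ge cP(\ell\nsim\tilde\ell)^2\ge c\tau^2.$$
The Cauchy–Schwarz inequality completes this part.

(c) By part (a), we can choose $\eta_0$ so that every $\bar\ell$ within $2\eta_0$ of $\ell$ has slope of length at least $c$ and takes each sign with probability at least $1/(2M)$. Let $y_1,y_2,y_3$ be affine with norm at most 1. Let $g$ be the density of the signed measure $B\mapsto E\{y_1y_2y_3I(\bar\ell\in B)\}$. We claim that $g$ is bounded by $C$ and is $C$-Lipschitz on $[-c,c]$.

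The function $s(t)=\log(1+\mathrm e^t)$ is positive and log-concave, and $t=s(t)-s(-t)$. Hence $g$ is a signed sum of eight densities of the same form, with weights $\prod_is(\pm y_i)$. Each is log-concave by Prékopa's theorem and is bounded by $C$ by inequality (8). By Chebyshev's inequality, each has integral at least $c$ over both $[-C,0]$ and $[0,C]$.

Each of the eight densities is therefore at least $c$ at some point below $-c$ and at some point above $c$, and hence between these points. Its logarithm is concave and bounded on $[-c,c]$, so it is Lipschitz on a smaller interval. This proves the claim.

For small $\eta>0$, consider the function $\bar\ell\mapsto E\{zG(\bar\ell/\eta)\}$. Its first and second derivatives in unit directions have the forms
$$\eta^{-1}\int g(t)\dot G(t/\eta)\,\mathrm dt,\qquad \eta^{-2}\int g(t)\ddot G(t/\eta)\,\mathrm dt.$$
Both are bounded by $C$, the second because $\int\ddot G=0$. Integrate these bounds over the relevant segment or parallelogram, let $\eta\to0$ and take the supremum over $z$. $\square$

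### A.2. Proof of theorem 1

It suffices to treat $M=M_0$, so all constants in this proof are absolute. Let $e$ be the first co-ordinate vector.

*The contrasts.* Take $v\perp e$ with $\|v\|\le1/2$. We use either $g\equiv1$, or $g(\lambda)=(h-|\lambda|)_+$ with $h\le1/4$. In the second case we require $|v'x|\le1/2$ on $K$. Put
$$L_\lambda(x)=x_1+g(\lambda)v'x-\lambda.$$
For $x\in K$, this function of $\lambda$ decreases with slope between $-3/2$ and $-1/2$. Its unique zero $\lambda_v(x)$ exceeds $\lambda$ exactly when $L_\lambda(x)>0$, and
$$\tfrac23|L_\lambda(x)|\le|\lambda_v(x)-\lambda|\le2|L_\lambda(x)|.\tag{9}$$

Let $D_v$ be $\lambda_v$ truncated to $[-1/2,1/2]$. Condition 1 holds for all real $\lambda$, with a constant $\ell_\lambda$ when $\lambda\notin[-1/2,1/2)$. Inequalities (8) and (9) give conditions 3 and 4 for $|\lambda|\le1/4$. The lower bound on $f$ near the origin gives condition 2 for small $|\lambda|$. Thus $D_v\in\mathcal D^+$ for a suitable absolute $M_0$.

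Let $Y\in\{-1,1\}$ have conditional mean $AD_v(X)$, and let $P_v$ be the law of the sample. Bounding the Kullback–Leibler divergence of one observation by the $\chi^2$-divergence gives $\mathrm{KL}(P_v,P_0)\le nE(D_v-D_0)^2$. For the second choice of $g$,
$$|D_v(x)-D_0(x)|\le h|v'x|\,I(|x_1|<h).\tag{10}$$
By inequality (8),
$$\mathrm{KL}(P_v,P_0)\le\begin{cases}n\|v\|^2,&g\equiv1,\\ Cnh^3\|v\|^2,&g(\lambda)=(h-|\lambda|)_+.\end{cases}\tag{11}$$

The optimal indices for $v$ and $\tilde v$ are at distance at least $c\,g(0)\|v-\tilde v\|$. By lemma 1, part (b), the optimal regimes disagree with probability at least $c\,g(0)\|v-\tilde v\|$.

Suppose that $|\mathcal V|\ge2$ and $\mathrm{KL}(P_v,P_0)\le\log|\mathcal V|/10$ for all $v\in\mathcal V$. Then every test among the $P_v$ has maximal error probability at least $1/4$. This follows from Fano's inequality when $|\mathcal V|\ge3$ and from Pinsker's inequality when $|\mathcal V|=2$. The losses in (a) and (c) obey the triangle inequality, and (b) follows from (a) and inequality (2). It therefore suffices to find such a family in which $g(0)\|v-\tilde v\|\ge c\varepsilon$ for distinct members.

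*The case $p^2\ge n$.* Take $g\equiv1$ and $r=c(p/n)^{1/2}$. The ball of radius $r$ in $e^\perp$ has an $r/2$-separated subset with at least $2^{p-1}$ points. By inequality (11), this family suffices when $c$ is small.

*The case $p^2<n$.* Put $k=p-1$, let $B$ be the unit ball of $e^\perp$ and let $K_1$ be the projection of $K$ on $e^\perp$. The normal distribution maximizes entropy for a given covariance, so $\mathrm{vol}(K)\le(2\pi\mathrm e)^{p/2}$. The Steiner symmetral of $K$ about $e^\perp$ contains $K_1$ and $\pm e$. Therefore
$$\mathrm{vol}(K_1)\le p\,\mathrm{vol}(K)/2\le C^k.$$

Let $L=\frac12(K_1-K_1)^\circ$, with the polar taken in $e^\perp$. Every $v\in L$ satisfies $\|v\|\le1/2$ and $|v'x|\le1/2$ on $K$. Rogers and Shephard (1957) showed that $\mathrm{vol}(K_1-K_1)\le4^k\mathrm{vol}(K_1)$. The reverse Santaló inequality of Bourgain and Milman (1987) states that $\mathrm{vol}(F)\mathrm{vol}(F^\circ)\ge c^k\mathrm{vol}(B)^2$ for symmetric convex bodies $F$. Together they give
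$$\mathrm{vol}(L)\ge(cp^{-1/2})^k\,\mathrm{vol}(B).\tag{12}$$

We pass from global to local entropy, as in Yang and Barron (1999). Let $r_i=2^ir_0$, and let $N_i$ be the number of balls of radius $r_i$, with centres in $L$, that are needed to cover $L$. By inequality (12), we can take $r_0=cp^{-1/2}$ with $\log N_0\ge k$. Let $\mathcal V_i$ be a maximal $r_i/4$-separated subset of $L\cap r_iB$.

If $x,y\in L$ and $\|y-x\|\le r_{i+1}$, then $(y-x)/2\in L\cap r_iB$. Thus $y$ is within $r_i/2$ of $x+2\mathcal V_i$. Moving these centres into $L$ shows that $N_i\le|\mathcal V_i|N_{i+1}$. Since $N_i=1$ eventually, $\sum_i\log|\mathcal V_i|\ge k$, and so $\log|\mathcal V_i|\ge k2^{-i-1}$ for some $i$. For this $i$, write $\mathcal V=\mathcal V_i$ and $r=r_i$. Then
$$|\mathcal V|\ge2,\qquad r\ge cp^{-1/2},\qquad r\log|\mathcal V|\ge cp^{1/2}.$$

Choose $h=\min[1/4,\ c\{\log|\mathcal V|/(nr^2)\}^{1/3}]$. The divergence requirement holds by inequality (11). The separation is at least
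$$hr/4\ge c\min\{r,\ (r\log|\mathcal V|/n)^{1/3}\}\ge c\min(p^{-1/2},\ p^{1/6}n^{-1/3})=c\varepsilon.\qquad\square$$

*Remark 1.* Truncate $x_1+v'x\,I(|x_1|\le2|v'x|)$ to $[-1/2,1/2]$. Before truncation, its ratio to $x_1+v'x$ lies in $[2/3,2]$, so conditions 1–4 hold at $\lambda=0$. By inequality (8), the divergence from $P_0$ is at most $Cn\|v\|^3$. The ball packing above, with $r=c(p/n)^{1/3}$, gives the lower bound $(p/n)^{1/3}$ for the single-cost model.

*Remark 2.* If we retain $\mathrm{vol}(K)$ in the proof, we can take $r_0=cp^{-1/2}\mathrm{vol}(K)^{-1/k}$. For large $n$, the lower bound becomes $cp^{1/6}n^{-1/3}\mathrm{vol}(K)^{-1/(3k)}$. Theorem 2 with $\alpha=1/8$ then forces $\mathrm{vol}(K)\ge c^p$.

### A.3. Proof of theorem 2

By condition 3 and lemma 1, part (b), every $D\in\mathcal D$ satisfies
$$\|\ell_\lambda-\ell_\mu\|\le C|\lambda-\mu|,\qquad|\lambda|,|\mu|\le1/M.\tag{13}$$
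Non-crossing also restricts the direction of these increments. Define
$$T=\{\phi\text{ affine}:\phi\ge0\text{ on }K,\ E\phi\le1\}=\{a(1-v'x):0\le a\le1,\ v\in K^\circ\},$$
and put $S=T-T$. The set $S$ is compact, convex and symmetric, and its elements have norm at most 3.

A *partition into cells* will mean a finite partition with a stated bound on the diameters. Put $J(t)=p^{1/4}t^{3/2}$. For every $\rho>0$,
$$S\text{ has a partition into at most }\exp\{CJ(1/\rho)\}\text{ cells of diameter at most }\rho.\tag{14}$$
To see this, write $\rho=tp^{-1/2}$. For $t\ge1$, inequality (4) gives $\log\mathcal N(K^\circ,\rho)\le Cpt^{-3/2}=CJ(1/\rho)$. For $t<1$, volume comparison adds at most $p\log(3/t)$ to the bound at $t=1$, so the same estimate holds. Passing to $S$ uses two copies of $K^\circ$ and two intercepts in $[0,1]$. The intercepts contribute at most $C\rho^{-3/2}$ when $\rho<6$, and one cell suffices when $\rho\ge6$.

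*Lemma 2.* There is a constant $C_0$ with the following properties.

(a) Each $D\in\mathcal D$ has a path $\sigma_D$ on $[-1/M,1/M]$ such that $\sigma_D(0)=0$, $\sigma_D(\lambda)-\sigma_D(\mu)\in C_0|\lambda-\mu|S$ and $\ell_0+\sigma_D(\lambda)$ is a positive multiple of $\ell_\lambda$.

(b) Let $\Pi_h$ be the set of paths on $[-h,h]$ with $\sigma(0)\in3C_0hS$ and $\sigma(\lambda)-\sigma(\mu)\in3C_0|\lambda-\mu|S$. It has a partition into at most $\exp\{CJ(h/\rho)\}$ cells of diameter at most $\rho$ in the supremum norm.

*Proof.* (a) Let $\lambda<\mu$. The convex set $\{(\ell_\lambda(x),\ell_\mu(x)):x\in K\}$ misses the open quadrant $(-\infty,0)\times(0,\infty)$. Separation gives $a_1,a_2\ge0$, not both zero, with $a_1\ell_\lambda-a_2\ell_\mu\ge0$ on $K$. Both coefficients are positive, since both functions change sign. Thus $\phi=\ell_\lambda-a\ell_\mu\ge0$ on $K$ for some $a>0$.

Integrate $\phi=(1-a)\ell_\mu+(\ell_\lambda-\ell_\mu)$ over $\{\ell_\mu>0\}$ and over $\{\ell_\mu<0\}$. The positive and negative parts of $\ell_\mu$ both have expectation at least $c$, so inequality (13) gives $|1-a|\le C(\mu-\lambda)$. Hence $\phi\in C(\mu-\lambda)T$.

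Apply this to successive points $\lambda_i$ of a fine equally spaced grid with $\lambda_0=0$, obtaining factors $a_i$. Define $s_0=1$ and $s_{i+1}=s_ia_i$. Then $c\le s_i\le C$ and
$$s_i\ell_{\lambda_i}-s_{i+1}\ell_{\lambda_{i+1}}\in C_0(\lambda_{i+1}-\lambda_i)T.$$
Interpolate $s_i\ell_{\lambda_i}-\ell_0$ linearly and let the mesh tend to zero. The Arzelà–Ascoli theorem gives a limiting path. It has the required properties by inequality (13) and because $S$ is closed and convex.

(b) Let $[\lambda]_i$ be $\lambda$ rounded towards zero to a multiple of $2^{-i}h$, and put $[\lambda]_{-1}=0$. Then
$$\sigma(\lambda)=\sigma(0)+\sum_{i\ge0}\{\sigma([\lambda]_i)-\sigma([\lambda]_{i-1})\}.$$
At level $i$ there are at most $2^{i+2}$ increments, each in $3C_02^{-i}hS$. Classify each increment to accuracy $c\rho2^{-i/6}$, and $\sigma(0)$ to accuracy $c\rho$. By expression (14), the logarithm of the number of classes is at most
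$$CJ(h/\rho)\Big\{1+\sum_{i\ge0}2^i(2^{-5i/6})^{3/2}\Big\}\le CJ(h/\rho).\qquad\square$$

Fix a constant $h_0\le\min(1/M,1/2)$ such that all paths in $\Pi_h$, $h\le h_0$, have norm at most $\min(\eta_0,1/4)$. For $D,\tilde D\in\mathcal D$, define
$$d_h(D,\tilde D)^2=\frac1{2h}\int_{-h}^h\|\ell_\lambda-\tilde\ell_\lambda\|^2\,\mathrm d\lambda,\qquad \bar d_h(D,\tilde D)=\sup_{|\lambda|\le h}\|\ell_\lambda-\tilde\ell_\lambda\|.$$
The distance $\bar d_h$ dominates $d_{h_1}$ for every $h_1\le h$. By inequality (13), $\mathcal D$ is totally bounded in both distances.

*Lemma 3.* Let $h\le h_0$, $\rho>0$, $\tilde D\in\mathcal D$ and $\mathcal B=\{D\in\mathcal D:d_h(D,\tilde D)\le\delta\}$.

(a) $\mathcal B$ has a partition into at most $\exp\{CJ(h/\rho)\}$ cells of $\bar d_h$-diameter at most $\rho+C\delta$. It also has a partition into at most $\exp\{CJ(h/\rho)+Cp\delta/\rho\}$ cells of $\bar d_h$-diameter at most $\rho$.

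(b) Let $\nu$ be a signed measure on $[-h,h]$ with total mass 0 and total variation at most 2. The set $\{\int m(\ell_\lambda)\,\mathrm d\nu(\lambda):D\in\mathcal B\}$ has a partition into at most $\exp\{CJ(h/\rho)\}$ cells of diameter at most $\rho+C\delta h$.

*Proof.* For $D\in\mathcal B$, choose $\mu\in[-h,h]$ with $\|\ell_\mu-\tilde\ell_\mu\|\le\delta$. Put
$$a=\|\tilde\ell_0+\sigma_{\tilde D}(\mu)\|,\qquad s=a/\|\ell_0+\sigma_D(\mu)\|\in[1/2,2],$$
$$u=a(\ell_\mu-\tilde\ell_\mu),\qquad\sigma(\lambda)=\sigma_{\tilde D}(\mu)+s\{\sigma_D(\lambda)-\sigma_D(\mu)\}.$$
Then $\|u\|\le2\delta$, $\sigma\in\Pi_h$ and
$$\tilde\ell_0+u+\sigma(\lambda)=s\{\ell_0+\sigma_D(\lambda)\}.$$
This is a positive multiple of $\ell_\lambda$ with norm at least $3/8$. Classifying $\sigma$ to accuracy $c\rho$ proves the first claim in (a). Classifying $u$ as well, into at most $(1+C\delta/\rho)^{p+1}$ cells, proves the second.

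For (b), suppose first that $2\delta\le\eta_0$. Lemma 1, part (c), gives
$$m(\ell_\lambda)=m\{\tilde\ell_0+\sigma(\lambda)\}+\{m(\tilde\ell_0+u)-m(\tilde\ell_0)\}+R_\lambda,\qquad\|R_\lambda\|\le C\delta h.$$
The middle term is constant in $\lambda$ and integrates to zero. The integral of the first term is a Lipschitz function of $\sigma$, so lemma 2 applies. If $2\delta>\eta_0$, every integral has norm at most $Ch\le C\delta h$, and one cell suffices. $\square$

The next lemma is a standard local entropy argument for minimum contrast estimators (Birgé and Massart, 1993), applied to criterion (5).

*Lemma 4.* Let $D\in\mathcal D$ be the true contrast, $h\le h_0$, $B\ge1$ and $\xi=Nh\delta^2\ge1/B$. Let $\mathcal F\subset\mathcal D$ be a fixed finite set with a member within $\delta$ of $D$ in $d_h$. Suppose that, for every $r\ge1$, at most $\exp(Br\xi)$ members are within $r\delta$ of $D$. If $\hat D$ maximizes $\hat V_h$ over $\mathcal F$, then
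$$P\{d_h(\hat D,D)>r\delta\}\le\exp(-r\xi)\qquad\text{for all }r\ge C(M,B).$$

*Proof.* The difference $\hat V_h(D)-\hat V_h(\tilde D)$ is an average of $N$ independent copies of a variable $\zeta$ with mean
$$R(\tilde D)=\int_{-h}^hE\{|D-\lambda|I(\ell_\lambda\nsim\tilde\ell_\lambda)\}\,\mathrm d\lambda.$$
By inequality (2), condition 4 and lemma 1,
$$c_1h\,d_h(D,\tilde D)^2\le R(\tilde D)\le Ch\,d_h(D,\tilde D)^2.$$
Let $\omega(X)$ be the length of the interval of costs in $[-h,h]$ at which the two rules disagree. This interval lies on one side of $D(X)$, so $R\ge E(\omega^2)/2$. Also $|\zeta|\le3\omega\le3$. Hence $E(\zeta^2)\le18R$.

By Bernstein's inequality, the average for $\tilde D$ is at most $R(\tilde D)/2$ with probability at most $\exp\{-cNR(\tilde D)\}$. For large $r$, the average for the member within $\delta$ of $D$ exceeds $c_1hr^2\delta^2/2$ with probability at most $\exp(-cr^2\xi)$. A member at distance greater than $r\delta$ can be selected only if one of these events occurs. Summation over dyadic shells bounds the probability by
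$$\exp(-cr^2\xi)+\sum_{i\ge0}\exp(2^{i+1}Br\xi-c4^ir^2\xi).$$
This is at most $\exp(-r\xi)$ for $r\ge C(M,B)$. $\square$

*Construction of the estimator.* From now on, constants may also depend on $\alpha$. If $\varepsilon>h_0$, any fixed linear regime satisfies the theorem. Otherwise, take four disjoint subsamples of size $N=\lfloor n/4\rfloor$ and put
$$H=\min(h_0,\varepsilon p^{1/2}),\qquad\Lambda=H/\varepsilon\in[1,p^{1/2}].$$
By the definitions of $\varepsilon$ and $J$,
$$NH\varepsilon^2\ge cp,\qquad J(\theta\Lambda)\le p\theta^{3/2}\quad(\theta>0).\tag{15}$$
Let $\Theta$ consist of the numbers $1,1/2,1/4,\ldots$ that are at least $\Lambda^{-1/2}$. Its smallest member satisfies $\theta_*<2\Lambda^{-1/2}$. Put $h_*=\theta_*H$.

Each step uses a new subsample and is analysed conditionally on the success of the earlier steps. It has at most $C\log p$ failure events. Each has probability at most $\exp(-crp^{1/2})$, where $r$ can be made as large as we wish by enlarging the constant in the conclusion of that step. We choose these constants in order, so that each step fails with probability at most $\alpha/4$. If a candidate set is empty, the estimator returns a fixed regime.

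*Step 1: preliminary fits.* For $\theta\in\Theta$, put $h=\theta H$ and $\delta_\theta=\varepsilon\theta^{-1/2}$. Let $\hat D_\theta$ maximize $\hat V_h$ over a maximal $\delta_\theta$-separated subset of $(\mathcal D,d_h)$.

By lemma 3, part (a), with $\rho=\delta_\theta/2$, at most $\exp(Cpr)$ candidates lie within $r\delta_\theta$ of $D$. Also $Nh\delta_\theta^2\ge cp$. Lemma 4 shows that, for all $\theta\in\Theta$,
$$D\in\mathcal B_\theta:=\{\tilde D\in\mathcal D:d_{\theta H}(\tilde D,\hat D_\theta)\le C\delta_\theta\}.$$

*Step 2: moments.* Definition (6) can be written as
$$m_h(D)=h^{-1}\int m(\ell_\lambda)\dot G(\lambda/h)\,\mathrm d\lambda.$$
With $\Delta_\theta=m_{\theta H/2}-m_{\theta H}$, we have
$$m_{h_*}=m_H+\sum_{\theta\in\Theta,\ \theta>\theta_*}\Delta_\theta.\tag{16}$$
Each term is $E\{(1,X')'\psi(D/h)\}$ with $h=\theta H$, where $\psi=G$ for the first term and $\psi(t)=G(2t)-G(t)$ for the others. We use a one-step correction (Bickel *et al.*, 1993). Write $\hat D=\hat D_\theta$, with boundaries $\hat\ell_\lambda$, and let $\bar U$ be the sample mean of
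$$U=(1,X')'\,\{\psi(\hat D/h)+h^{-1}\dot\psi(\hat D/h)(W-\hat D)\}.$$

The Taylor remainder of $\psi(D/h)$ about $\hat D$ is $h^{-2}\int_{\hat D}^{D}(D-\lambda)\ddot\psi(\lambda/h)\,\mathrm d\lambda$. Its absolute value is at most $Ch^{-2}\int_{-h}^h|\ell_\lambda|I(\ell_\lambda\nsim\hat\ell_\lambda)\,\mathrm d\lambda$. By lemma 1, part (a), the bias of $\bar U$ has norm at most
$$C\delta_\theta^2/h=C\varepsilon/(\theta^2\Lambda).\tag{17}$$

The scalar factor in $U$ is bounded by $C+Ch^{-1}I(\hat\ell_{-h}\nsim\hat\ell_h)$. For a unit vector $z$ and $j\ge2$, inequality (13) and lemma 1, part (a), give $E|z'U|^j\le C^jj!\,h^{1-j}$. Bernstein's inequality yields
$$P\{z'(\bar U-EU)>r\rho\}\le\exp(-crNh\rho^2),\qquad r\ge1,\ \rho\le1.\tag{18}$$

We estimate $m_H$ by $\bar U$ itself. Apply inequality (18) with $\rho=\varepsilon$ on a $1/2$-net of the unit sphere with at most $5^{p+1}$ points. By expressions (15) and (17), the error is at most $C\varepsilon$.

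For $\Delta_\theta$, put $\rho=\varepsilon\theta^{1/8}$. Apply lemma 3, part (b), to $\{\Delta_\theta(\tilde D):\tilde D\in\mathcal B_\theta\}$, and let $\Gamma$ contain one point from each cell. Then
$$\log|\Gamma|\le CJ(\theta^{7/8}\Lambda)\le Cp\theta^{21/16},\qquad Nh\rho^2\ge cp\theta^{5/4}\ge cp^{1/2},$$
so $\log|\Gamma|\le CNh\rho^2$. Since $\delta_\theta h\le\rho$, some $\gamma\in\Gamma$ is within $C\rho$ of $\Delta_\theta(D)$.

Let $\hat\Delta_\theta$ be the point of $\Gamma$ nearest to $\bar U$. Then
$$\|\hat\Delta_\theta-\gamma\|^2\le2\langle\hat\Delta_\theta-\gamma,\bar U-\gamma\rangle.$$
Apply inequality (18) to the directions from $\gamma$ to the other points of $\Gamma$. Together with the bias bound (17), this gives
$$\|\hat\Delta_\theta-\Delta_\theta(D)\|\le C\varepsilon\{\theta^{1/8}+(\theta^2\Lambda)^{-1}\}.$$
Both terms have bounded sums over $\Theta$. Substitution in equation (16) therefore produces $\hat m$ with $\|\hat m-m_{h_*}(D)\|\le C\varepsilon$. We round $\hat m$ to a lattice, moving it by at most $\varepsilon$. All candidate sets then come from a countable family, so the estimator is measurable.

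*Step 3: a restricted fit.* The set
$$\mathcal E=\{\tilde D\in\mathcal B_{\theta_*}:\|m_{h_*}(\tilde D)-\hat m\|\le C\varepsilon\}$$
contains $D$. Apply lemma 3, part (b), with $\rho=\varepsilon$ to $m(\tilde\ell_0)-m_{h_*}(\tilde D)$. This partitions $\mathcal E$ into cells on which $m(\tilde\ell_0)$ varies by at most $C\varepsilon$. By lemma 1, part (b), $\tilde\ell_0$ also varies by at most $C\varepsilon$ on each cell.

Refine the partition by classifying $\sigma_{\tilde D}\in\Pi_{h_*}$ to accuracy $\varepsilon$. The resulting cells have $\bar d_{h_*}$-diameter at most $C\varepsilon$. The logarithm of their number is at most $CJ(\theta_*\Lambda)\le Cp\Lambda^{-3/4}$.

Take one candidate from each cell, and let $\hat D^{(3)}$ maximize criterion (5) with $h_3=H\Lambda^{-3/4}\le h_*$. Since $Nh_3\varepsilon^2\ge cp\Lambda^{-3/4}\ge cp^{1/2}$, lemma 4 gives $d_{h_3}(\hat D^{(3)},D)\le C\varepsilon$.

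*Step 4: the final fit.* By lemma 3, part (a), the $d_{h_3}$-ball of radius $C\varepsilon$ about $\hat D^{(3)}$ has a partition into cells of $\bar d_{h_3}$-diameter at most $C\varepsilon$. The logarithm of their number is at most
$$CJ(h_3/\varepsilon)\le Cp\Lambda^{-9/8}\le Cp/\Lambda.$$
Take one candidate from each cell, and let $\hat D^{(4)}$ maximize criterion (5) with $h=\varepsilon\le h_3$. Here $N\varepsilon^3\ge cp/\Lambda\ge cp^{1/2}$, so lemma 4 gives $d_\varepsilon(\hat D^{(4)},D)\le C\varepsilon$.

By inequality (13), the boundary $\hat\ell_0$ of $\hat D^{(4)}$ satisfies $\|\hat\ell_0-\ell_0\|\le C\varepsilon$. Let $\hat d=I(\hat\ell_0>0)$. Lemma 1, part (a), and condition 4 bound its error and regret. The bound for the index follows because both slopes have length at least $c$. $\square$

### A.4. Proof of theorem 3

In isotropic co-ordinates, $K$ is the ball of radius $(p+2)^{1/2}$ or the cube $[-\sqrt3,\sqrt3]^p$. In both cases, unit linear forms in $X$ are sub-Gaussian with an absolute constant. Let $(\bar W,\bar X)$ be an independent copy of $(W,X)$.

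*Sampling error.* We use the Hoeffding decomposition, as in Sherman (1993) and Clémençon *et al.* (2008). For unit vectors $\beta$ and $\tilde\beta$, the signs of $\beta'(x-\bar X)$ and $\tilde\beta'(x-\bar X)$ can differ only if
$$|\beta'(x-\bar X)|\le|(\beta-\tilde\beta)'x|+|(\beta-\tilde\beta)'\bar X|.$$
By inequality (8), this has probability at most
$$C\{\|\beta-\tilde\beta\|+|(\beta-\tilde\beta)'x|\}.\tag{19}$$

The linear part of $\hat{\mathcal C}_n$ is the empirical process of the functions $(w,x)\mapsto E[(w-\bar W)\,\mathrm{sgn}\{\beta'(x-\bar X)\}]$. By expression (19), its increments are sub-Gaussian with parameter $C\|\beta-\tilde\beta\|n^{-1/2}$. Dudley's inequality bounds its expected oscillation on a ball of radius $r$ by $Cr(p/n)^{1/2}$.

The kernels are a fixed bounded function times indicators of half-spaces. Their uniform $L_2$-covering numbers at radius $\eta$ are therefore at most $(C/\eta)^{Cp}$. The maximal inequality of Nolan and Pollard (1987) bounds the expected supremum of the degenerate part by $C/n$ times the integral of the logarithm of these covering numbers. This is at most $Cp/n$.

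Suppose now that $\mathcal C(\beta^\circ;D)-\mathcal C(\beta;D)\ge c\|\beta-\beta^\circ\|^2$ whenever $\|\beta-\beta^\circ\|\ge s$. Markov's inequality on dyadic shells gives
$$P(\|\hat\beta^{\rm CAL}-\beta^\circ\|\ge s)\le C(p/n)^{1/2}/s.\tag{20}$$
The bound is trivial when $s<(p/n)^{1/2}$.

*Population concordance.* Let $D\in\mathcal D^+$. Level sets of probability 0 or 1 contribute nothing to the concordance. Write the others as $\{\beta_\lambda'x>t_\lambda\}$ with $\|\beta_\lambda\|=1$, and put
$$\Psi_\lambda(\beta)=2P(\beta_\lambda'X>t_\lambda\ge\beta_\lambda'\bar X,\ \beta'X<\beta'\bar X).$$
Since $D=-2+\int_{-2}^2I(D>\lambda)\,\mathrm d\lambda$, the concordance $\mathcal C(\beta;D)$ is a constant minus $\int\Psi_\lambda(\beta)\,\mathrm d\lambda$. With $\tau=\|\beta-\beta_\lambda\|$, we claim that
$$\Psi_\lambda(\beta)\le C\tau^2\exp(-c|t_\lambda|),\qquad\text{and}\qquad\Psi_\lambda(\beta)\ge c\tau^2\ \text{ if }|\lambda|\le1/M.\tag{21}$$

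Project $X$ and $\bar X$ on a plane that contains $\beta$ and $\beta_\lambda$. Suppose that the event defining $\Psi_\lambda$ occurs and that the larger of the two projected norms lies in $[k-1,k)$. Then $k>|t_\lambda|$, and both points are within $2\tau k$ of the boundary line. By inequality (7), this has probability at most $C(\tau k)^2\exp(-ck)$. Summation proves the upper bound.

For the lower bound, use the disc of lemma 1, part (b), with radius $r$. Choose co-ordinates at its centre in which $\beta_\lambda=(1,0)'$ and $\beta=(\cos a,\sin a)'$, $0\le a\le\pi$. The event occurs if the two projections lie respectively in
$$\Big(0,\frac{ra}{4\pi}\Big)\times\Big(-\frac r2,-\frac r4\Big)\qquad\text{and}\qquad\Big(-\frac{ra}{4\pi},0\Big)\times\Big(\frac r4,\frac r2\Big).$$
This has probability at least $ca^2$, which proves the claim.

*Part (a).* On the sphere of radius $R=(p+2)^{1/2}$, the level sets are nested caps with angular radii $\arccos(t_\lambda/R)$. The angle between the centres of nested caps is at most the difference of their radii. Also $|t_\lambda|\le C$ for $|\lambda|\le1/M$. Therefore
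$$\|\beta_\lambda-\beta_0\|\le C(1+|t_\lambda|)p^{-1/2}.$$
Integrating the bounds (21) gives
$$\mathcal C(\beta_0;D)-\mathcal C(\beta;D)\ge c\|\beta-\beta_0\|^2-C/p.$$
Inequality (20) applies with $\beta^\circ=\beta_0$ for all $s\ge Cp^{-1/2}$, which proves (a).

*Part (b).* Let $v$ point along the second co-ordinate axis, with $\max_{x\in K}|v'x|=1/2$. Then $\|v\|$ is of order $b_K$. Take $D_v$ from Appendix A.2, with the boundaries (3). All level sets of $D_0$ have index $e$, so expression (21) gives
$$\mathcal C(e;D_0)-\mathcal C(\beta;D_0)\ge c\tau^2,\qquad\tau=\|\beta-e\|.$$
We have $\mathcal C(\beta;D)=E[D(X)\,\mathrm{sgn}\{\beta'(X-\bar X)\}]$. By expressions (8), (10) and (19), replacing $D_0$ by $D_v$ changes the left-hand side of the last inequality by at most
$$ChE[\,|v'X|\,\{\tau+|(\beta-e)'X|\}\,I(|e'X|<h)]\le Ch^2\|v\|\tau.$$

Fix $h$ to be a sufficiently small absolute constant. Then inequality (20) applies to $D_v$ with $\beta^\circ=e$ and $s=h\|v\|/4$. However, $\beta_0=(e+hv)/\|e+hv\|$ is at distance at least $h\|v\|/2$ from $e$. This proves (b). $\square$

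## References

Balcan, M.-F. and Long, P. M. (2013) Active and passive learning of linear separators under log-concave distributions. In *Proc. 26th Conf. Learning Theory*, pp. 288–316.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993) *Efficient and Adaptive Estimation for Semiparametric Models*. Baltimore: Johns Hopkins University Press.

Birgé, L. and Massart, P. (1993) Rates of convergence for minimum contrast estimators. *Probab. Theory Reltd Flds*, **97**, 113–150.

Bizeul, P. and Klartag, B. (2025) Distances between non-symmetric convex bodies: optimal bounds up to polylog. *Preprint arXiv:2510.20511*.

Bonvini, M., Kennedy, E. H. and Keele, L. J. (2023) Minimax optimal subgroup identification. *Preprint arXiv:2306.17464*.

Bourgain, J. and Milman, V. D. (1987) New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.*, **88**, 319–340.

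Brazitikos, S. (2026) A quantitative reverse Hargé inequality and applications in convex geometry. *Preprint arXiv:2612.43060*.

Chow, C. K. (1961) On the characterization of threshold functions. In *Proc. 2nd Symp. Switching Circuit Theory and Logical Design*, pp. 34–38.

Clémençon, S., Lugosi, G. and Vayatis, N. (2008) Ranking and empirical minimization of $U$-statistics. *Ann. Statist.*, **36**, 844–874.

Fan, C., Lu, W., Song, R. and Zhou, Y. (2017) Concordance-assisted learning for estimating optimal individualized treatment regimes. *J. R. Statist. Soc.* B, **79**, 1565–1582.

Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020) On rank estimators in increasing dimensions. *J. Econmetr.*, **214**, 379–412.

Han, A. K. (1987) Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *J. Econmetr.*, **35**, 303–316.

Kannan, R., Lovász, L. and Simonovits, M. (1995) Isoperimetric problems for convex bodies and a localization lemma. *Discr. Computnl Geom.*, **13**, 541–559.

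Kereta, Ž., Klock, T. and Naumova, V. (2021) Nonlinear generalization of the monotone single index model. *Inform. Infer.*, **10**, 987–1029.

Kim, A. K. H. and Samworth, R. J. (2016) Global rates of convergence in log-concave density estimation. *Ann. Statist.*, **44**, 2756–2779.

Kitagawa, T. and Tetenov, A. (2018) Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, **86**, 591–616.

Klartag, B. and Lehec, J. (2024) Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Preprint arXiv:2412.15044*.

Lovász, L. and Vempala, S. (2007) The geometry of logconcave functions and sampling algorithms. *Rand. Struct. Algs*, **30**, 307–358.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2021) Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.*, **49**, 3324–3357.

Nolan, D. and Pollard, D. (1987) $U$-processes: rates of convergence. *Ann. Statist.*, **15**, 780–799.

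Paouris, G. and Pathak, R. (2026) Optimal mean width and metric entropy estimates for convex bodies. *Preprint arXiv:2607.29522*.

Rogers, C. A. and Shephard, G. C. (1957) The difference body of a convex body. *Arch. Math.*, **8**, 220–233.

Schütt, C. (1984) Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approximn Theory*, **40**, 121–128.

Shah, S., Tambe, M. and Finocchiaro, J. (2025) Contrasting cost-agnostic and cost-sensitive losses under limited model capacity via $\mathcal H$-consistency. *Preprint arXiv:2502.19522*.

Sherman, R. P. (1993) The limiting distribution of the maximum rank correlation estimator. *Econometrica*, **61**, 123–137.

Wu, Y. and Maggioni, M. (2024) Conditional regression for the nonlinear single-variable model. *Preprint arXiv:2411.09686*.

Yang, Y. and Barron, A. (1999) Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, **27**, 1564–1599.

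Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2012) A robust method for estimating optimal treatment regimes. *Biometrics*, **68**, 1010–1018.
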